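\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust,sort]{cite}

\title{\LARGE \bf A Short Proof of the Spectral Stability Criterion\\
for the Adaptive SIS Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{problem}[definition]{Problem}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\subjectto}{subject\ to}
\newcommand{\N}{\mathcal N}
\newcommand{\dmin}{\delta_{\min}}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the results of Ogura and Preciado on
the adaptive susceptible-infected-susceptible model, in which infected nodes
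cut their edges and cut edges are later restored. As in their work, the
initial graph is finite and connected, and the infection, recovery, and
rewiring rates are positive. Their criterion bounds the decay of the infection
by the dominant eigenvalue of a matrix indexed by both nodes and edges. We show
that an explicit weight on each edge reduces the analysis to a matrix indexed
by the nodes alone. The proof then needs no stochastic calculus, no comparison
theorem for systems of differential inequalities, and no irreducibility
argument for the larger matrix. Their formula for homogeneous networks follows
in a few lines, as does their geometric program for the cutting rates (with
given rewiring rates and a cost of posynomial type). This program is optimal
among the designs that meet the spectral criterion. A two-node example shows
that it need not be optimal among all designs that attain the required decay
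rate.
\end{abstract}

\section{Introduction}

An infection on a static network dies out exponentially fast when the spectral
radius of the network is small compared with the ratio of the recovery rate to
the infection rate~\cite{Lajmanovich,VanMieghem}. Conditions of this kind are
useful for design, because they can be written as constraints of a geometric
program~\cite{Preciado}. When individuals drop contacts in response to the
disease~\cite{Gross,Guo}, however, the network and the infection have to be
analyzed together.

Ogura and Preciado~\cite{OP15} carried out such an analysis for the adaptive
susceptible-infected-susceptible (SIS) model over a connected graph with $n$
nodes and $m$ edges, with positive infection, recovery, and rewiring rates.
They introduced a matrix $M$ of order $n+2m$ and showed that, if the largest
real part $\eta(M)$ of its eigenvalues is negative, then the infection decays
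at rate $-\eta(M)$. They also computed $\eta(M)$ for homogeneous rates. For
given rewiring rates and costs of posynomial type, they reduced the design of
the cutting rates to a geometric program.

The proof in~\cite{OP15} represents the model by stochastic differential
equations and uses It\^o's formula to obtain a system of $n+2m$ differential
inequalities, which is then compared with a linear system. A separate
proposition shows that $M$ is irreducible, by constructing paths in an
auxiliary graph on $n+2m$ vertices. This makes Perron--Frobenius theory
available for $M$. The homogeneous case requires a further eigenvector
computation. The journal version~\cite{OP16} takes the same route, and we know
of no shorter proof in the literature.

This paper replaces these steps by one cancellation. Let $x_i$ indicate that
node $i$ is infected, and let $a_{ij}$ indicate that the edge $\{i,j\}$ is
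present. To test a decay rate $\alpha$, we give this edge a weight proportional
to
\[
x_i\bigl(\psi_{ij}+(\delta_i-\alpha)a_{ij}\bigr),
\]
where $\psi_{ij}$ is the rewiring rate and $\delta_i$ is the recovery rate. In
the drift of this weight, the terms proportional to $x_i$ alone cancel. What
remains is described by an $n\times n$ matrix $R(\alpha)$ with the same zero
pattern as the adjacency matrix. Its left Perron vector proves the decay, and
its right Perron vector gives a positive eigenvector of $M$, which is all that
the geometric program requires. We thus recover Theorems~3.1, 3.2, 4.2, 4.4,
and~5.3 of~\cite{OP15} without using any result of that paper. The last two
need clarification. Their optimality is relative to the constraint
$\eta(M)\le-\alpha$, which is what the proofs in~\cite{OP15} address
(Remark~\ref{rmk:reading}), and Theorem~4.4 contains a misprint
(Remark~\ref{rmk:misprint}).

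The general ideas that we use are known. The terms that we discard from the
drift are the ones discarded in~\cite{OP15}. The matrix $R(\alpha)$ is a
discounted next-generation matrix in the sense of~\cite{DHM,DHR}, and
$\eta(R(\alpha))=1$ is the associated Euler--Lotka equation. Shuai and van den
Driessche~\cite{Shuai} built Lyapunov functions for deterministic epidemic
models from Perron vectors of next-generation matrices. Scores that depend on
the states of both nodes and edges were used by Jacob, Linker, and
M\"orters~\cite{JLM} for contact processes on evolving networks. Our
contribution is the explicit weight for the adaptive SIS model and the proof
that it yields.

The remaining sections are arranged as follows. Section~\ref{sec:model} recalls
the model and the design problem, and Section~\ref{sec:stability} contains the
main proof. Sections~\ref{sec:homo} and~\ref{sec:hetero} deduce the design
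results for homogeneous and heterogeneous networks. Section~\ref{sec:example}
works out an example.

\subsection{Mathematical Preliminaries}

Inequalities between vectors are entrywise. For a square matrix $X$, we write
$\eta(X)$ for the largest real part of its eigenvalues, which is a continuous
function of $X$. We call $X$ Hurwitz stable when $\eta(X)<0$, and Metzler when
it has no negative entry off the diagonal. We use two textbook facts on
matrices~\cite{Horn} and one on Markov chains.

\begin{itemize}
\item[(F1)] (Perron--Frobenius.) If $X$ is nonnegative and irreducible, then
$\eta(X)$ is an eigenvalue of $X$ with positive left and right eigenvectors.

\item[(F2)] If $X$ is Metzler and $Xz\le\mu z$ for some $z>0$, then
$\eta(X)\le\mu$. This is Gershgorin's theorem for $Z^{-1}XZ$, where
$Z=\operatorname{diag}(z)$.

\item[(F3)] If $L$ is the generator of a finite Markov chain and $V$ is a
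function of the state, then $\frac{d}{dt}E[V]=E[LV]$. Here $LV$ is the sum,
over the possible jumps, of the rate of the jump times the change in $V$.
\end{itemize}

A monomial in positive variables $t_1,\dotsc,t_k$ is a function
$c\,t_1^{b_1}\dotsm t_k^{b_k}$ with $c>0$ and real exponents, and a posynomial
is a sum of monomials. The minimization of a posynomial under constraints of
the form ``posynomial $\le1$'' is a geometric program~\cite{Boyd}.

\section{The Adaptive SIS Model}\label{sec:model}

This section recalls the setting of~\cite{OP15}. Let $\mathcal G_0$ be an
undirected graph with nodes $1,\dotsc,n$, where $n\ge2$, and with a set
$\mathcal E_0$ of $m$ edges. We write $A_0$ for its adjacency matrix and $\N_i$
for the set of neighbors of $i$ in $\mathcal G_0$. A state consists of
variables $x_i\in\{0,1\}$ for the nodes and $a_{ij}=a_{ji}\in\{0,1\}$ for the
edges $\{i,j\}\in\mathcal E_0$.

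\begin{definition}
Fix nonnegative infection rates $\beta_i$, recovery rates $\delta_i$, cutting
rates $\phi_i$, and rewiring rates $\psi_{ij}=\psi_{ji}$, and put
\[
\lambda_i=\beta_i\sum_{k\in\N_i}a_{ki}x_k .
\]
The \emph{adaptive SIS model} is the Markov chain that starts with all
$a_{ij}=1$ and makes the following jumps:
\[
\begin{array}{ll}
x_i\colon 0\to1 & \text{at rate }\lambda_i,\\
x_i\colon 1\to0 & \text{at rate }\delta_i,\\
a_{ij}\colon 1\to0 & \text{at rate }\phi_ix_i+\phi_jx_j,\\
a_{ij}\colon 0\to1 & \text{at rate }\psi_{ij}.
\end{array}
\]
\end{definition}

We denote the generator of this chain by $L$, and set $p_i(t)=E[x_i(t)]$.

\begin{definition}
The model is \emph{exponentially stable with decay rate} $\alpha>0$ if there is
a constant $K$ such that $p_i(t)\le Ke^{-\alpha t}$ for every node $i$, every
$t\ge0$, and every $x(0)$.
\end{definition}

The matrix $M$ of~\cite{OP15} acts on vectors $z$ that have an entry $z_i$ for
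each node and an entry $z_{ij}$ for each ordered pair of neighbors. It is the
Metzler matrix given by
\begin{equation}\label{eq:M}
\begin{aligned}
(Mz)_i&=\beta_i\sum_{k\in\N_i}z_{ki}-\delta_iz_i,\\
(Mz)_{ij}&=\beta_i\sum_{k\in\N_i}z_{ki}+\psi_{ij}z_i
-(\delta_i+\phi_i+\psi_{ij})z_{ij}.
\end{aligned}
\end{equation}
Given cost functions $f$ and $g$, the design problem is the following.

\begin{problem}\label{prb}
For a given $\alpha>0$, minimize
\[
C=\sum_{i=1}^nf(\phi_i)+\sum_{\{i,j\}\in\mathcal E_0}g(\psi_{ij})
\]
over the rates $\phi_i\in[\underline\phi,\bar\phi]$ and
$\psi_{ij}\in[\underline\psi,\bar\psi]$ for which $\eta(M)\le-\alpha$.
\end{problem}

\begin{remark}\label{rmk:reading}
Problem~2.4 of~\cite{OP15} is worded with the constraint that the model have
decay rate $\alpha$, but the proofs there work with $\eta(M)\le-\alpha$. The
second constraint implies the first, by Theorem~\ref{thm:main}. The converse
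fails, and Section~\ref{sec:example} shows that Theorem~5.3 of~\cite{OP15} is
false under the literal wording. Its authors later described designs of this
type as suboptimal~\cite[Sec.~4.2]{OP17}.
\end{remark}

From here on, all rates are subject to the standing assumption of~\cite{OP15}.

\begin{assumption}\label{assm}
The graph $\mathcal G_0$ is connected, and all the rates $\beta_i$, $\delta_i$,
and $\psi_{ij}$ are positive.
\end{assumption}

\section{Stability Analysis}\label{sec:stability}

In this section, we prove the stability criterion. The only estimate that we
need concerns one node and one of its edges.

\begin{lemma}\label{lem:drift}
Let $j\in\N_i$ and $b,c\ge0$. Then $w=x_i(b+ca_{ij})$ satisfies
\begin{equation}\label{eq:drift}
Lw\le(b+c)\lambda_i-\delta_iw
+cx_i\bigl(\psi_{ij}-(\phi_i+\psi_{ij})a_{ij}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
An infection of $i$ has rate at most $\lambda_i$ and raises $w$ by at most
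$b+c$. A recovery of $i$ contributes $-\delta_iw$. The edge matters only when
$x_i=1$. In that case it raises $w$ by $c$ at rate $\psi_{ij}(1-a_{ij})$ and
lowers $w$ by $c$ at rate at least $\phi_ia_{ij}$.
\end{proof}

Let $\dmin=\min_i\delta_i$. For $\alpha<\dmin$ and $j\in\N_i$, define the
positive numbers
\begin{equation}\label{eq:tau}
s_i=\delta_i-\alpha,\qquad
\tau_{ij}=\frac{s_i+\psi_{ij}}{s_i(s_i+\phi_i+\psi_{ij})}.
\end{equation}
Let $R=R(\alpha)$ be the $n\times n$ matrix with $R_{ji}=\beta_j\tau_{ij}$ for
$j\in\N_i$ and with zeros elsewhere. It has the zero pattern of $A_0$, so (F1)
applies to it. Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{assm}, there is exactly one $\alpha_*<\dmin$ with
$\eta(R(\alpha_*))=1$, and the following hold.
\begin{enumerate}
\item There is a constant $K$ such that $p_i(t)\le Ke^{-\alpha_*t}$ for all
$i$, $t\ge0$, and $x(0)$.
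\item We have $\eta(M)=-\alpha_*$, and $Mz=-\alpha_*z$ for some $z>0$.
\end{enumerate}
In particular, if $M$ is Hurwitz stable, then the model is exponentially stable
with decay rate $-\eta(M)$.
\end{theorem}

\begin{proof}
As $\alpha\to-\infty$, we have $R\to0$. Next, take $i$ with $\delta_i=\dmin$
and any $j\in\N_i$. As $\alpha\uparrow\dmin$, we have $\tau_{ij}\to\infty$
while $\tau_{ji}$ stays away from zero, so
$\eta(R)^2\ge R_{ij}R_{ji}\to\infty$. Hence $\eta(R(\alpha))=1$ for some
$\alpha<\dmin$. Fix any such $\alpha$, and take $v,h>0$ with $v^\top R=v^\top$
and $Rh=h$.

To prove 1), define
\[
y_{ij}=\frac{x_i(\psi_{ij}+s_ia_{ij})}{s_i(s_i+\phi_i+\psi_{ij})}.
\]
Apply \eqref{eq:drift} with $(b,c)=(\psi_{ij},s_i)$ and add $\alpha w$ to both
sides. The terms $\pm s_i\psi_{ij}x_i$ cancel, and division by
$s_i(s_i+\phi_i+\psi_{ij})$ leaves
\begin{equation}\label{eq:key}
Ly_{ij}+\alpha y_{ij}\le\tau_{ij}\lambda_i-a_{ij}x_i .
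\end{equation}
Since $\beta_j\sum_{i\in\N_j}a_{ij}x_i=\lambda_j$, the function
$V=\sum_jv_j\beta_j\sum_{i\in\N_j}y_{ij}$ satisfies
\[
LV+\alpha V\le v^\top R\lambda-v^\top\lambda=0 .
\]
By (F3), $e^{\alpha t}E[V]$ is nonincreasing. Because $V$ is bounded and
dominates a positive multiple of each $x_i$, we obtain
$p_i(t)\le Ke^{-\alpha t}$.

To prove 2), put $z_i=h_i/s_i$ and $z_{ij}=\tau_{ij}h_i$. Then
$\beta_i\sum_{k\in\N_i}z_{ki}=(Rh)_i=h_i$, so \eqref{eq:M} gives
\begin{align*}
(Mz+\alpha z)_i&=h_i-s_iz_i=0,\\
(Mz+\alpha z)_{ij}&=h_i\bigl(1+\psi_{ij}/s_i
-(s_i+\phi_i+\psi_{ij})\tau_{ij}\bigr)=0 .
\end{align*}
Thus $-\alpha$ is an eigenvalue of $M$ with a positive eigenvector, and
$\eta(M)=-\alpha$ by (F2). This also shows that $\alpha$ is unique.
\end{proof}

For the design problem, we record two equivalent forms of its constraint.

\begin{corollary}\label{cor:equiv}
For any real $\alpha$, the following are equivalent:
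\begin{itemize}
\item[a)] $\eta(M)\le-\alpha$;
\item[b)] $Mz\le-\alpha z$ for some $z>0$;
\item[c)] $\alpha<\dmin$ and $v^\top R(\alpha)\le v^\top$ for some $v>0$.
\end{itemize}
\end{corollary}

\begin{proof}
The eigenvector in Theorem~\ref{thm:main} shows that a) implies b), and (F2)
gives the converse. The continuous function $\eta(R(\alpha))$ runs from $0$ to
$\infty$ and equals $1$ only at $\alpha_*$. Hence $\alpha\le\alpha_*$ if and
only if $\alpha<\dmin$ and $\eta(R(\alpha))\le1$. This is c), by (F1) and (F2).
\end{proof}

\begin{remark}
Let $q_{ij}=E[a_{ij}x_i]$. Taking expectations in \eqref{eq:drift} with
$(b,c)=(1,0)$ and $(b,c)=(0,1)$ gives
\[
\frac{d}{dt}\begin{bmatrix}p\\q\end{bmatrix}
\le M\begin{bmatrix}p\\q\end{bmatrix},
\]
which is Theorem~3.1 of~\cite{OP15}. We do not use this system. Also, the
proofs in this section are unchanged if $\phi_i$ is replaced by an
edge-dependent rate $\phi_{ij}$, as in~\cite{OP16}.
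\end{remark}

\begin{remark}
The weight $y_{ij}$ has a simple meaning. Suppose that $j$ never cuts the edge
$\{i,j\}$ and that $i$ cannot be reinfected. Then $y_{ij}$ is the expected
value of $\int_0^\infty e^{\alpha t}a_{ij}(t)x_i(t)\,dt$, as a function of the
starting state. Its largest value is $\tau_{ij}$. In \eqref{eq:key}, each new
infection of $i$ adds at most $\tau_{ij}$ to this remaining exposure, which is
used up at rate $a_{ij}x_i$.
\end{remark}

\section{Homogeneous Case}\label{sec:homo}

We now suppose that the rates have common values $\beta$, $\delta$, $\phi$, and
$\psi$, and we write $\rho=\eta(A_0)$ and $s=\delta-\alpha$. Then $R(\alpha)$
is a multiple of $A_0$, and
\begin{equation}\label{eq:homo}
\eta(R(\alpha))=\frac{\beta\rho(s+\psi)}{s(s+\phi+\psi)} .
\end{equation}
Both results of~\cite{OP15} on this case can be read off from this formula.

\begin{theorem}\label{thm:homo}
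In the homogeneous case, $\eta(M)=s_*-\delta$, where
\[
s_*=\frac{\beta\rho-\phi-\psi
+\sqrt{(\beta\rho+\phi+\psi)^2-4\beta\rho\phi}}{2}.
\]
Hence the model is exponentially stable if $\delta>s_*$.
\end{theorem}

\begin{proof}
The quantity \eqref{eq:homo} equals $1$ exactly when
$s^2+(\phi+\psi-\beta\rho)s-\beta\rho\psi=0$. The only positive root is $s_*$,
so $\alpha_*=\delta-s_*$ in Theorem~\ref{thm:main}.
\end{proof}

\begin{theorem}\label{thm:homo:design}
Restricted to homogeneous rates, Problem~\ref{prb} is infeasible if
$\alpha\ge\delta$. Otherwise, it is equivalent to minimizing
$nf(\phi)+mg(\psi)$ subject to the bounds on the rates and
\begin{equation}\label{eq:homo:constraint}
\phi\ge(\beta\rho-\delta+\alpha)\Bigl(1+\frac{\psi}{\delta-\alpha}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Condition c) of Corollary~\ref{cor:equiv} says that $s>0$ and that
\eqref{eq:homo} is at most $1$. Solving for $\phi$ gives
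\eqref{eq:homo:constraint}.
\end{proof}

\begin{remark}\label{rmk:misprint}
The first factor in \eqref{eq:homo:constraint} is printed as $\beta\eta-\delta+1$
in~\cite[Theorem~4.4]{OP15}. Also, requiring \eqref{eq:homo} to be less than
$1$ at $\alpha=0$ gives the form
$\beta\rho/\delta<1+\phi/(\delta+\psi)$ of the stability condition that appears
in~\cite{OP16}.
\end{remark}

\section{Heterogeneous Case}\label{sec:hetero}

We return to general rates and adopt the hypotheses
of~\cite[Assumption~5.1]{OP15}.

\begin{assumption}\label{assm:cost}
The rewiring rates are fixed. Moreover, for some $r>\bar\phi$ and some constant
$c_0$, the function $F(u)=c_0+f(r-u)$ is a posynomial on
$[r-\bar\phi,r-\underline\phi]$.
\end{assumption}

As in~\cite{OP15}, we substitute $\phi_i=r-\tilde\phi_i$ and set
\[
\kappa=r+\max_i\delta_i+\max_{i,j}\psi_{ij},\qquad \tilde M=M+\kappa I .
\]

\begin{theorem}\label{thm:GP}
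Under Assumptions~\ref{assm} and~\ref{assm:cost}, the problem
\begin{equation}\label{eq:GP}
\begin{aligned}
\minimize_{\tilde\phi,\ z>0}\quad&\sum_{i=1}^nF(\tilde\phi_i)\\
\subjectto\quad&(\tilde M+\alpha I)z\le\kappa z,\\
&r-\bar\phi\le\tilde\phi_i\le r-\underline\phi
\end{aligned}
\end{equation}
is a geometric program. The rates $\phi_i=r-\tilde\phi_i$ given by its
minimizers are exactly the solutions of Problem~\ref{prb}.
\end{theorem}

\begin{proof}
By \eqref{eq:M} and the choice of $\kappa$, each entry of $\tilde M$ is either
a nonnegative constant or some $\tilde\phi_i$ plus a nonnegative constant.
Dividing each row of the first constraint by its right-hand side therefore
gives a posynomial constraint. The bounds are monomial constraints because
$r>\bar\phi$. Thus \eqref{eq:GP} is a geometric program. Its first constraint
reads $Mz\le-\alpha z$, which by Corollary~\ref{cor:equiv} has a solution $z>0$
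exactly when $\eta(M)\le-\alpha$. Its objective differs from $C$ by a constant.
\end{proof}

\begin{remark}
The program \eqref{eq:GP} has $2n+2m$ variables. Condition c) of
Corollary~\ref{cor:equiv} gives an equivalent convex program with only $2n$.
Let $\alpha<\dmin$, which is necessary for feasibility, and put
$\tilde\phi_i=e^{\xi_i}$ and $v_i=e^{u_i}$. We then minimize the convex
function $\sum_iF(e^{\xi_i})$ subject to the bounds on $\xi_i$ and
\[
\sum_{j\in\N_i}
\frac{\beta_j(1+\psi_{ij}/s_i)\,e^{u_j-u_i}}{s_i+\psi_{ij}+r-e^{\xi_i}}\le1,
\qquad i=1,\dotsc,n .
\]
Each denominator is positive and concave, so each summand is the exponential
of a convex function.
\end{remark}

\section{Numerical Example}\label{sec:example}

The following example, which can be checked by hand, justifies
Remark~\ref{rmk:reading}. Take two nodes joined by an edge, with
$\beta_i=\delta_i=1$ and $\psi_{12}=\alpha=1/2$. Let $\phi_i\in[0,1]$ and
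$f(\phi)=1/(2-\phi)$, so that Assumption~\ref{assm:cost} holds with $r=2$. By
\eqref{eq:tau}, $\tau_{12}=2/(1+\phi_1)$ and $\tau_{21}=2/(1+\phi_2)$. Hence
$\eta(M)\le-1/2$ if and only if $(1+\phi_1)(1+\phi_2)\ge4$, and the program
\eqref{eq:GP} returns $\phi_1=\phi_2=1$.

Now consider the cheaper choice $\phi_1=\phi_2=0$, under which the edge is
never cut. The number of infected nodes jumps from $1$ to $0$ and from $1$ to
$2$ at rate $1$ each, and from $2$ to $1$ at rate $2$. Let $W$ equal $0$, $2$,
and $3$ when this number is $0$, $1$, and $2$, respectively. The corresponding
values of $LW$ are $0$, $-1$, and $-2$. Thus $LW\le-W/2$, and (F3) gives
$p_i(t)\le\frac32e^{-t/2}$. The decay rate $1/2$ is therefore attained at a
strictly lower cost than that of the solution of~\eqref{eq:GP}.

\section{Conclusion}

We have derived the stability criterion of Ogura and Preciado, for connected
graphs with positive infection, recovery, and rewiring rates, from one drift
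inequality and the two Perron vectors of an $n\times n$ matrix. The same matrix
gives the homogeneous formula by substitution and, under
Assumption~\ref{assm:cost}, justifies the geometric program for the cutting
rates. The resulting designs are optimal among those certified by the
criterion. It would be useful to bound the gap between their cost and the least
cost at which the Markov chain itself attains a given decay rate.

\end{document}
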